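# Learning Reliable Rules Efficiently: The Price of Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a rarer class needs more examples *of its own* when the learner must run in polynomial time and answer with rules. Let the target be a monotone conjunction of at most $k$ out of $n$ variables, and let $p$ be the rate of the minority class. If the learner has unlimited time, or may output a linear threshold function, then $O(k\ln(n/k))$ minority examples give high recall and high precision, whatever $p$ is. We show that, unless $\mathsf{NP}=\mathsf{RP}$, an efficient learner that outputs a conjunction of any length needs

$$(1\pm o(1))\,\frac{k\ln(n/k)\,\ln(1/p)}{\ln(1/(1-\gamma))}$$

minority examples for recall $1-\gamma$ at any constant precision, and that this many suffice. Here $k$ and $n/k$ are polynomial in $n$, and $p$ tends to zero at most polynomially fast. We also find the thresholds, with their leading constants, for rule sets, decision trees, and arbitrary ensembles of rules. Rule sets of polynomial size escape the factor $\ln(1/p)$, whereas decision trees of polynomial size do not. In the traditional PAC model, it follows that the factor $\ln(1/\varepsilon)$ incurred by Haussler's greedy method of 1988 is necessary for every efficient learner that outputs a conjunction.

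## 1 Introduction

Conjunctive rules are among the oldest hypotheses in machine learning. They were a first example in Valiant's model of *probably approximately correct (PAC)* learning [23], and they remain popular because people can read them.

Many events that one would like to describe by a rule are rare, and then low risk says little about a hypothesis. Diochnos and Trafalis [9] therefore added high *recall* and high *precision* to the goals of PAC learning. They showed that both follow from risk proportional to the minority rate $p$, and they took monotone conjunctions as their case study. For a finite class their sample size is proportional to $1/p$. Hence the expected number of *minority* examples in the sample does not depend on $p$.

Now suppose that only $k$ of the $n$ variables are relevant. There are three natural ways to exploit this.

- A shortest consistent conjunction needs $O(k\ln(n/k))$ minority examples, but it is NP-hard to find.
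- WINNOW [19] is fast and equally economical, but it does not output a rule.
- Haussler's greedy method [14] is fast and outputs a rule. However, the rule gets longer as $p$ decreases, and the bound on the number of minority examples acquires a factor $\ln(1/p)$.

We ask whether a learner can be fast, output a rule, and use a number of minority examples that is independent of the imbalance. The hardness of set cover does not settle this. It says that *short* rules are hard to find, while our learner may output a rule of any length. Long rules can generalize well, as the algorithm FIND-S studied in [9] demonstrates.

The answer is negative, and we determine the price exactly.

### 1.1 Related Work

Sample sizes for recall and precision were studied by Juba and Le [16] and in [9], and recently under label noise by Diochnos, Lin and Yu [8]. Aghbalou, Portier and Sabourin [1] bound the balanced risk in terms of the number of minority examples. These bounds are statistical, and do not address the extra examples that efficiency may require.

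For conjunctions of $k$ variables, the greedy method of [14], with the cover stopped early, reaches risk $\varepsilon$ from $O(k\ln n\ln(1/\varepsilon)/\varepsilon)$ examples. To our knowledge, the best previous lower bound for efficient learners that output conjunctions of unrestricted length is the information-theoretic $\Omega(k\ln(n/k)/\varepsilon)$ [11, 19]. Reductions from set cover give lower bounds on the time needed to find hypotheses of restricted form and size [4, 14, 18]. They do not bound the sample size for a problem such as ours, which FIND-S solves efficiently given more examples.

Gaps between the sample sizes of efficient and inefficient learners are known under cryptographic assumptions [6, 22] and under average-case assumptions [5]. Blanc, Koch, Strassle and Tan [2] obtain gaps from NP-hardness, for classes that encode NP witnesses. Those gaps are larger than ours and hold for all hypothesis spaces. Ours concerns a standard class, assumes only $\mathsf{NP}\ne\mathsf{RP}$, and is exact to first order. Because of WINNOW, it must depend on the hypothesis space.

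We borrow several ideas. Our algorithm combines FIND-S, a normalized WINNOW, random stopping [15], and randomized rounding [21]. Our negative examples come from a sampled form of the set cover reduction of Feige [12] and Moshkovitz [20]. Kearns and Li [17] used positive examples to charge a conjunction for each variable that it contains, in a reduction from set cover to learning with malicious errors. The new ingredient here is a way to impose such a charge when *every label is correct*, on learners whose sample is too small.

### 1.2 Contributions and Organization of the Paper

Section 2 gives the model and the known results that we use.

Section 3 introduces four kinds of hypothesis spaces built from rules. In Section 3.1 we give an efficient learner for each of them, and in Section 3.2 we show that improving on its recall is NP-hard.

Section 3.3 states our main result, Theorem 3.1, which gives the exact thresholds. When $M$ grows slowly, a disjunction of $M$ rules saves a factor of order $\ln M$ over one rule. An arbitrary combination of $M$ rules saves a factor of order $M$, and a vote with quota $M/e$ is an asymptotically optimal combination.

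Section 4 specializes the results to a single rule and to traditional PAC learning. Section 5 concludes. All proofs appear in the supplementary material that follows the references.

## 2 Preliminaries

Instances lie in $\{0,1\}^n$, and the minority class has label 1. A *rule* is a conjunction of literals, which may be negated. The concept class $\mathcal C_{n,k}$ consists of the monotone conjunctions of at least one and at most $k$ variables. For a distribution $P$ we write $P(h)=\mathbf{Pr}_{x\sim P}(h(x)=1)$. Limits are taken as $n\to\infty$, and *with high probability* means with probability $1-o(1)$.

### 2.1 Learning with High Recall and High Precision

For a target $c$, a distribution $D$ and a hypothesis $h$, the *minority rate* is $D(c)$ and the *risk* is $\mathbf{Pr}(h(x)\neq c(x))$, where $x\sim D$. We also use

$$\mathrm{Rec}(h)=\mathbf{Pr}(h(x)=1\mid c(x)=1),\qquad \mathrm{Prec}(h)=\mathbf{Pr}(c(x)=1\mid h(x)=1),$$

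and the mass of false positives $\mathrm{FP}(h)=\mathbf{Pr}(c(x)=0,\ h(x)=1)$.

The parameters $k$ and $p$, the sample size $m$, and the hypothesis size $M$ are functions of $n$ computable in time polynomial in $n$. They are known to the learner. Throughout, for some constant $\kappa>0$,

$$n^{\kappa}\le k\le n^{1-\kappa},\qquad p\to0,\qquad p\ge n^{-O(1)}. \tag{2.1}$$

We abbreviate

$$d=k\ln(n/k),\qquad L=\ln(1/p).$$

Thus $k\ln n=O(d)$, $L\to\infty$, and $L=O(\ln n)$.

**Definition 2.1. (Reliable Learner)** *Fix constants $\gamma,\xi,\delta\in(0,1)$. A possibly randomized learner that draws $m$ independent examples is* reliable *if, for all large $n$, all $c\in\mathcal C_{n,k}$, and all $D$ with minority rate $p$, its output satisfies*

$$\mathbf{Pr}\big(\mathrm{Rec}(h)\ge1-\gamma\ \text{ and }\ \mathrm{Prec}(h)\ge1-\xi\big)\ge1-\delta .$$

*It is* efficient *if it runs in time polynomial in $n$. We say that it* uses $pm$ minority examples.

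The criterion of [9] also asks for risk at most $\varepsilon$. For constant $\varepsilon$ this is automatic here, since the two conditions above force risk $O(p)$.

### 2.2 Known Results

Since $\ln|\mathcal C_{n,k}|\le d+k$, Occam's razor [3] and Theorem 3.1 of [9] give the following benchmark.

**Theorem 2.1. ([3, 9])** *The learner that returns a consistent member of $\mathcal C_{n,k}$ is reliable with $O(d)$ minority examples.*

A *label cover* instance consists of left vertices, right vertices, an alphabet $\Sigma$, and an explicitly given distribution on triples $(\alpha,\beta,\pi)$. Here $\alpha$ is a left vertex, $\beta$ is a right vertex, and $\pi$ is a partial map from $\Sigma$ to $\Sigma$. A labeling of the vertices satisfies a triple if $\pi$ maps the label of $\alpha$ to the label of $\beta$. The *value* of the instance is the maximum, over labelings, of the probability that a random triple is satisfied.

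**Theorem 2.2. ([7, Corollary 1.4])** *Given a label cover instance of size $N$ with $|\Sigma|\le N$, it is NP-hard to decide whether its value is $1$ or at most $(\log N)^{-3}$.*

We also use two inequalities for product distributions. By Harris's inequality [13], decreasing events are positively correlated with each other and negatively correlated with increasing events. By the Efron–Stein inequality [10], a function of $r$ independent variables has variance at most $r\Delta^2$ if changing one variable changes it by at most $\Delta$.

## 3 Efficient Learning with Few Minority Examples

**Definition 3.1. (Hypothesis Spaces)** *The space $\mathrm{Or}_M$ contains the disjunctions of at most $M$ rules. The space $\mathrm{Tree}_M$ contains the decision trees that query single variables and have at most $M$ leaves labeled 1. The space $\mathrm{Ens}_M$ contains all Boolean functions of $M$ rules, where the combining function is given by its truth table. The length of the rules is never restricted.*

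Table 1 assigns to each space a *scale* $\Lambda$ and a *profile* $G$. In every row $\Lambda=o(L)$.

**Table 1:** Hypothesis spaces and their thresholds.

| Row | Hypothesis space $\mathcal H$ | $\Lambda$ | $G(u)$ | Threshold $t^*$ |
|---|---|---|---|---|
| 1 | $\mathrm{Or}_M$, $M\geq 1$ constant | $1$ | $(1-e^{-u})^M$ | $dL/u_\gamma$ |
| 2 | $\mathrm{Tree}_{k^a}$, $a>0$ a non-integer constant | $1$ | $\mathbf{Pr}(\mathrm{Poisson}(u)>a)$ | $dL/u_\gamma$ |
| 3 | $\mathrm{Or}_M$, $M\to\infty$, $\ln M=o(L)$ | $\ln M$ | $\mathbf 1_{u>1}$ | $dL/(\gamma\ln M)$ |
| 4 | $\mathrm{Ens}_M$, $M\to\infty$, $M=o(L)$ | $M/e$ | $\mathbf 1_{u>1}$ | $e\,dL/(\gamma M)$ |

Let $\widehat G$ be the least concave majorant of $G$ on $[0,\infty)$. It is continuous, starts at 0, tends to 1, and is strictly increasing while below 1. Moreover (see Section A.1),

$$\widehat G(u)=\sup_{0<\theta\le1}\theta\,G(u/\theta). \tag{3.1}$$

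**Definition 3.2. (Threshold)** *Let $u_\gamma$ be the solution of $\widehat G(u_\gamma)=\gamma$. The* threshold *of $\mathcal H$ is $t^*=dL/(\Lambda u_\gamma)$.*

### 3.1 A Lower Bound on the Attainable Recall

We first learn a fractional rule, that is, a weight $w_i\in[0,1]$ for each variable, with total weight at most $k$. The *score* of an instance is

$$\phi(x)=\sum_{i:\,x_i=0}w_i .$$

Negative instances should have score about 1 or more, and positive instances should have a small score.

**Algorithm 1** Learning a fractional rule, with a rational constant $0<\eta\le1/3$.

1. Set $m_2=\lceil\eta m\rceil$ and $m_1=m-m_2$.
2. Let $V$ be the set of variables that equal 1 in every positive example among the first $m_1$ examples.
3. Set $\omega_i=k/|V|$ for $i\in V$. Choose $T$ uniformly from $\{0,\dots,m_2-1\}$.
4. Process the next $T$ examples. Whenever an example $x$ is negative and $\sum_{i\in V:\,x_i=0}\omega_i<1-\eta$, multiply each weight in this sum by $1+\eta$, and then rescale all weights to total $k$.
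5. Return $w_i=\min\{\omega_i,1\}$ for $i\in V$, and $w_i=0$ otherwise.

Let $f_i=\mathbf{Pr}(c(x)=1,\ x_i=0)$, so that $\mathbf E_x[c(x)\phi(x)]=\sum_iw_if_i$. We write $z_+=\max\{z,0\}$.

**Lemma 3.1.** *For every $c\in\mathcal C_{n,k}$ and every $D$, of any minority rate, the output of Algorithm 1 satisfies:*

*(a) $\mathbf E\big[\mathbf{Pr}_x(c(x)=0,\ \phi(x)<1-\eta)\big]\le 2k\ln n/(\eta^2m_2)$;*

*(b) $\mathbf E\big[(\sum_iw_if_i-d/m_1)_+\big]\le k/m_1$;*

*(c) with probability at least $1-1/n$, every $i\in V$ has $f_i\le2\ln n/m_1$.*

A *draw* is the variable $x_i$ with probability $w_i/k$, and the constant 1 with the remaining probability. A given instance $x$ thus falsifies a draw with probability $\phi(x)/k$. Put $s=\lceil(1+3\eta)kL\rceil$ and build $h$ from independent draws as follows.

- **Rows 1 and 3.** Take the disjunction of $M$ rules, each a conjunction of $s$ draws.
- **Row 2.** Query $s$ draws in order. Reject as soon as more than $a$ of them are false, and accept otherwise. This tree has polynomial size, and for large $n$ it has at most $(s+1)^{\lfloor a\rfloor}\le k^a$ accepting leaves.
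- **Row 4.** Let $q=\lceil M/e\rceil$. Take $M$ rules of $\lceil s/q\rceil$ draws each, and accept when at least $q$ of them are satisfied.

**Proposition 3.1. (Attainable Recall)** *Fix a row of Table 1 and constants $u,\zeta>0$. If $pm\ge dL/(\Lambda u)$ and $\eta$ is small enough, then with high probability $\mathrm{Rec}(h)\ge1-\widehat G(u)-\zeta$ and $\mathrm{FP}(h)\le\zeta p$.*

### 3.2 An Upper Bound on the Attainable Recall

**Proposition 3.2. (Unattainable Recall)** *Fix a row of Table 1 and a constant $u$ with $\widehat G(u)>\gamma$. Unless $\mathsf{NP}=\mathsf{RP}$, no efficient reliable learner with hypotheses in $\mathcal H$ has $pm\le dL/(\Lambda u)$.*

The idea is to replace each set of a hard covering problem by a large block of variables. One hidden variable in each block, its *anchor*, is true on all positive instances, while the others are occasionally false. The target is the conjunction of the anchors of a small cover. Every block has an anchor, whether or not it belongs to the cover, so we can generate examples without knowing the cover. With few positive examples the anchors cannot be found, and each block that the learner uses costs it some recall.

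We now give the construction. By (3.1) and the continuity of $\widehat G$, there are rational constants $\theta\in(0,1]$, $v>0$ and $\eta\in(0,1/4)$ with

$$\theta G(v)>\gamma,\qquad \theta v\le(1-4\eta)u. \tag{3.2}$$

In Rows 3 and 4 this forces $v>1$. Fix an integer $J\geq 2$ with $(1-3\eta/4)J/(J-1)\le1-2\eta/3$. Given a label cover instance of size $N$, set

$$n=N^{\lceil2/(\eta\kappa)\rceil},\qquad s_0=\lfloor(1-2\eta)kL\rfloor,\qquad \ell=v\Lambda/s_0 .$$

Then $N=o(k)$, $L=O(\log N)$, and $\ell=o(1/k)$.

**Blocks.** Give each left vertex $\alpha$ exactly $\lceil(k-N)\mathbf{Pr}(\alpha)\rceil$ *clones*, where $\mathbf{Pr}(\alpha)$ is its marginal probability. There are at most $k$ clones in all. For each clone $\tilde\alpha$ and each $\sigma\in\Sigma$, create a block $(\tilde\alpha,\sigma)$ of $\lfloor n/(kN)\rfloor$ variables. The blocks are disjoint, and leftover variables belong to no block. Choose an anchor in each block, uniformly and independently.

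**Masks.** Draw $\beta$ from its marginal distribution. Given $\beta$, draw $J$ independent triples $(\alpha_j,\beta,\pi_j)$, and independently a uniform clone $\tilde\alpha_j$ of each $\alpha_j$. Draw a uniform map $\chi:\Sigma\to\{1,\dots,J\}$. The *mask* is the set of blocks

$$\{(\tilde\alpha_j,\sigma):\ 1\le j\le J,\ \ \pi_j(\sigma)\text{ is defined, and }\chi(\pi_j(\sigma))=j\}.$$

**Lemma 3.2.** *(a) If the value is 1, then some set of at most $k$ blocks meets every mask.*

*(b) If the value is at most $(\log N)^{-3}$ and $N$ is large, then every fixed set of at most $(1-\eta)kL$ blocks is disjoint from the mask with probability at least $p^{1-\eta/2}$.*

**Examples.** Let $\mu$ be the product distribution in which each variable is 0 with probability $\ell$. We define three distributions.

- $D_0$: draw from $\mu$ with probability $\theta$, and otherwise return the all-ones instance.
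- $D_+$: draw from $D_0$ and set all anchors to 1.
- $D_-$: draw from $D_0$, draw an independent mask, and set all variables in its blocks to 0.

A training example is a draw from $D_+$ labeled 1 with probability $p$, and a draw from $D_-$ labeled 0 otherwise. The distribution $D_-$ does not depend on the anchors, so the plentiful negative examples reveal nothing about them.

**Lemma 3.3.** *If $pm\le dL/(\Lambda u)$, then the output $h$ of any learner, efficient or not, satisfies $D_+(h)-D_0(h)\to0$ in probability.*

**Lemma 3.4.** *Suppose that the value is at most $(\log N)^{-3}$, and let $C$ be a constant. Then every $h\in\mathcal H$ with $D_-(h)\le Cp$ has $D_0(h)\le1-\theta G(v)+o(1)$.*

The error terms are uniform over label cover instances and over $h$. When the value is 1, a reliable learner produces a hypothesis of the kind that Lemma 3.4 excludes for small values. It can therefore be used to decide label cover.

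### 3.3 Implications

Propositions 3.1 and 3.2 match, which gives our main result.

**Theorem 3.1.** *Assume (2.1). Let $\mathcal H$ and $t^*$ be as in any row of Table 1, and fix $\gamma,\xi,\delta,\rho\in(0,1)$.*

*(i) Some efficient reliable learner with hypotheses in $\mathcal H$ uses at most $(1+\rho)t^*$ minority examples.*

*(ii) Unless $\mathsf{NP}=\mathsf{RP}$, no efficient reliable learner with hypotheses in $\mathcal H$ uses at most $(1-\rho)t^*$ minority examples.*

The threshold depends neither on the precision $1-\xi$ nor on the confidence $1-\delta$. The assumption in (ii) is necessary, because the learner of Theorem 2.1 can be implemented efficiently if $\mathsf{NP}=\mathsf{RP}$.

An efficient learner can only write down a tree of polynomial size. Row 2 therefore applies to all efficient tree learners.

**Corollary 3.1.** *Unless $\mathsf{NP}=\mathsf{RP}$, no efficient reliable learner that outputs decision trees uses $o(d\ln(1/p))$ minority examples.*

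In Rows 3 and 4 we still have $t^*/d\to\infty$. The dependence on the imbalance disappears just beyond the ranges of these rows.

**Theorem 3.2.** *For every constant $b>0$, some efficient reliable learner uses $O(d)$ minority examples and outputs a disjunction of $\lceil p^{-b}\rceil$ rules. The same holds for a majority vote of $\lceil b\ln(1/p)\rceil$ rules.*

## 4 Case Study: A Single Rule

### 4.1 Recall as a Function of the Imbalance

For $M=1$ the profile $1-e^{-u}$ is concave, so $u_\gamma=\ln(1/(1-\gamma))$.

**Corollary 4.1.** *For learners that output one conjunction, of any length, the threshold in Theorem 3.1 is*

$$t^*=\frac{k\ln(n/k)\,\ln(1/p)}{\ln(1/(1-\gamma))}.$$

Equivalently, with $t=dL/u$ minority examples, the best recall that can be guaranteed efficiently is asymptotically $e^{-u}=p^{\,d/t}$.

This has a simple reading in terms of Proposition 4.1 of [9]. When each variable is true independently with probability $\lambda$, a rule with $w$ wrong variables has recall $\lambda^w$. A sample of $t$ positive examples fails to expose wrong variables with $\lambda\approx(k/n)^{1/t}$, and computational hardness forces $w\approx k\ln(1/p)$.

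A few extra rules already change the constant considerably. At recall 90%, the ratio $t^*/(dL)$ is about 9.49 for one rule, 4.07 for a disjunction of two, and 2.11 for a disjunction of ten.

### 4.2 Traditional PAC Learning

Imbalanced distributions also determine the sample size when the only goal is low risk.

**Corollary 4.2.** *Let $k$ and $\varepsilon=\varepsilon(n)$ satisfy the assumptions of Section 2.1, with $\varepsilon$ in place of $p$, and fix $\delta,\rho\in(0,1)$. Consider efficient learners for $\mathcal C_{n,k}$ that, under every distribution, output a conjunction of risk at most $\varepsilon$ with probability at least $1-\delta$. For such learners*

$$(1+\rho)\,\frac{k\ln(n/k)\ln(1/\varepsilon)}{\varepsilon}$$

*examples suffice. With $1-\rho$ in place of $1+\rho$, they do not suffice unless $\mathsf{NP}=\mathsf{RP}$.*

## 5 Conclusion

For short conjunctions, the number of minority examples needed is independent of the imbalance if the learner may be slow, or if it may output a linear threshold function. For efficient learners of a rule or a decision tree it grows as $\ln(1/p)$, unless $\mathsf{NP}=\mathsf{RP}$. We found the leading constants, and the number of rules at which this growth stops.

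Our hard distributions are worst-case, and the reduction needs $k$ to be polynomial in $n$. It would be interesting to treat constant $k$, and to find natural distributions on which the same price is paid.

## References

[1] A. Aghbalou, F. Portier, and A. Sabourin. Sharp error bounds for imbalanced classification: how many examples in the minority class? arXiv:2310.14826, 2023.

[2] G. Blanc, C. Koch, C. Strassle, and L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24(6), 1987.

[4] N. H. Bshouty. Superpolynomial lower bounds for learning monotone classes. arXiv:2301.08486, 2023.

[5] A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. In *NIPS*, 2013.

[6] S. E. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. *SIAM Journal on Computing*, 29(3), 2000.

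[7] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014. Numbering as in arXiv:1305.1979.

[8] D. I. Diochnos, K.-H. S. Lin, and T.-H. Yu. Binary imbalanced classification under random classification noise. arXiv:2612.39080, 2026.

[9] D. I. Diochnos and T. B. Trafalis. Learning reliable rules under class imbalance. In *SDM*, 2021.

[10] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9(3), 1981.

[11] A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3), 1989.

[12] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 1998.

[13] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 1960.

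[14] D. Haussler. Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. *Artificial Intelligence*, 36(2), 1988.

[15] D. P. Helmbold and M. K. Warmuth. On weak learning. *Journal of Computer and System Sciences*, 50(3), 1995.

[16] B. Juba and H. S. Le. Precision-recall versus accuracy and the role of large data sets. In *AAAI*, 2019.

[17] M. Kearns and M. Li. Learning in the presence of malicious errors. *SIAM Journal on Computing*, 22(4), 1993.

[18] C. Koch, C. Strassle, and L.-Y. Tan. Superpolynomial lower bounds for decision tree learning and testing. In *SODA*, 2023.

[19] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2(4), 1988.

[20] D. Moshkovitz. The projection games conjecture and the NP-hardness of ln n-approximating set-cover. *Theory of Computing*, 11, 2015.

[21] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7(4), 1987.

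[22] R. A. Servedio. Computational sample complexity and attribute-efficient learning. *Journal of Computer and System Sciences*, 60(1), 2000.

[23] L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11), 1984.

## A Supplementary Material

### A.1 The Concave Majorant

In Rows 3 and 4, both sides of (3.1) equal $\min\{u,1\}$.

In Rows 1 and 2, $G$ increases from 0 to 1. Its derivative is $M(1-e^{-u})^{M-1}e^{-u}$ or $u^{\lfloor a\rfloor}e^{-u}/\lfloor a\rfloor!$, respectively. Both are log-concave, so $G$ is convex on an initial interval, possibly empty, and concave afterwards. Hence there is $u_0\ge0$ such that $\widehat G$ is the chord from the origin on $[0,u_0]$ and equals $G$ beyond $u_0$. Taking $\theta=u/u_0$ for $0<u<u_0$, and $\theta=1$ otherwise, gives "$\le$" in (3.1). The reverse inequality follows from the concavity of $\widehat G$.

The other stated properties of $\widehat G$ are immediate from these descriptions. ∎

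### A.2 Proof of Lemma 3.1

(a) All variables of $c$ lie in $V$. The potential $\sum_{i\in c}\ln\omega_i$ starts at no less than $|c|\ln(k/n)$ and never exceeds $|c|\ln k$. In an update, at least one variable of $c$ is promoted, and the total weight before rescaling is less than $k+\eta(1-\eta)$. The potential therefore rises by at least

$$\ln(1+\eta)-|c|\ln\Big(1+\frac{\eta(1-\eta)}k\Big)\ge\eta-\frac{\eta^2}2-\eta(1-\eta)=\frac{\eta^2}2 .$$

So a run through all $m_2$ examples would make at most $2k\ln n/\eta^2$ updates. As $T$ is uniform, a fresh example would trigger an update after step $T$ with probability at most $2k\ln n/(\eta^2m_2)$. If $x$ is negative and $\phi(x)<1-\eta$, then no weight contributing to $\phi(x)$ was truncated, so $x$ would trigger an update.

(b) Variable $i$ lies in $V$ with probability $(1-f_i)^{m_1}\le e^{-m_1f_i}$. Put $\bar f=\ln(n/k)/m_1$. Since $w_i\le1$ and $\sum_i w_i\le k$,

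$$\sum_iw_if_i\le\frac d{m_1}+\sum_{i\in V}(f_i-\bar f)_+ .$$

The last sum has expectation at most $n\,e^{-m_1\bar f}\max_{z\ge0}ze^{-m_1z}\le k/m_1$.

(c) A variable with $f_i>2\ln n/m_1$ lies in $V$ with probability at most $n^{-2}$. Apply the union bound. ∎

### A.3 Proof of Proposition 3.1

*False positives.* Let $\phi(x)\ge1-\eta$. Since $(1+3\eta)(1-\eta)\ge1+\eta$, the instance $x$ satisfies $s$ given draws with probability at most $p^{1+\eta}$. It is therefore accepted with probability at most $Mp^{1+\eta}$ in Rows 1 and 3, and at most $2^Mp^{1+\eta}$ in Row 4. In Row 2 the probability is at most

$$\sum_{j\le a}\binom sj\Big(\frac{1-\eta}k\Big)^j\Big(1-\frac{1-\eta}k\Big)^{s-j}=O(L^a)\,p^{1+\eta}.$$

All these bounds are $o(p)$. By Lemma 3.1(a), the remaining negative instances have expected mass $O(d/m)=O(p\Lambda/L)=o(p)$. Markov's inequality gives $\mathrm{FP}(h)\le\zeta p$ with high probability.

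*Expected recall.* Since $k=o(d)$, Lemma 3.1(b) and (c) show that, with high probability,

$$\sum_iw_if_i\le\frac{(1+\eta)d}{m_1}\qquad\text{and}\qquad\max_{i\in V}f_i\le\frac{2\ln n}{m_1}. \tag{A.1}$$

Fix such weights, and let $z(x)=s\phi(x)/(k\Lambda)$. Then

$$\mathbf E[z(x)\mid c(x)=1]\le u'+o(1),\qquad\text{where } u'=\frac{(1+3\eta)(1+\eta)}{1-\eta}\,u .$$

An instance with $z(x)=z$ falsifies each draw with probability $z\Lambda/s$. Its probability of rejection is thus a nondecreasing function $G_n(z)$. For fixed $z$ we have the following limits.

- In Row 1, each rule is satisfied with probability tending to $e^{-z}$, so $G_n(z)\to G(z)$.
- In Row 2, the number of false draws tends in distribution to $\mathrm{Poisson}(z)$, so $G_n(z)\to G(z)$.
- In Row 3, each rule is satisfied with probability $M^{-z-o(1)}$, so $G_n(z)\to0$ for $z<1$.
- In Row 4, each rule is satisfied with probability tending to $e^{-z}$. For $z<1$ this exceeds $1/e$, so $G_n(z)\to0$ by the law of large numbers.

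Hence $\limsup_n G_n(z)\le\widehat G(z)$ for every $z$. This holds uniformly in $z$: take a finite grid on which $\widehat G$ has arbitrarily small increments and ends arbitrarily close to 1, and use the monotonicity of $G_n$. By Jensen's inequality, the expectation of $1-\mathrm{Rec}(h)$ over the draws is at most $\widehat G(u')+o(1)$. Choose $\eta$ so that $\widehat G(u')\le\widehat G(u)+\zeta/2$.

*Concentration.* Replacing one draw by another changes $h(x)$ only if $x$ falsifies one of the two. By (A.1), the recall changes by at most $4\ln n/(pm_1)=O(1/k)$. In every row there are at most $kn^{o(1)}$ draws. By the Efron–Stein inequality, the recall has variance at most $n^{o(1)}/k=o(1)$. Chebyshev's inequality completes the proof. ∎

### A.4 Proof of Lemma 3.2

(a) Take a labeling of value 1. For each clone $\tilde\alpha$ of each $\alpha$, select the block $(\tilde\alpha,\sigma)$ in which $\sigma$ is the label of $\alpha$. Given a mask, let $j$ be the value of $\chi$ at the label of $\beta$. The selected block of $\tilde\alpha_j$ belongs to the mask.

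(b) Let $Q$ be the given set of blocks. The *list* of a clone $\tilde\alpha$ is $\{\sigma:(\tilde\alpha,\sigma)\in Q\}$. Let $Q_j$ be the list of $\tilde\alpha_j$, and put

$$X=\sum_{j=1}^J|Q_j|,\qquad X_0=(1-3\eta/4)JL .$$

Each clone equals $\tilde\alpha_j$ with probability at most $1/(k-N)$, so $\mathbf E X\le(1+o(1))(1-\eta)JL$. By Markov's inequality, $\mathbf{Pr}(X\le X_0)\ge\eta/4$ for large $N$.

Say that $j\ne j'$ *collide* if $\pi_j(Q_j)\cap\pi_{j'}(Q_{j'})\ne\emptyset$. We claim that

$$\mathbf{Pr}(X\le X_0\text{ and }j,j'\text{ collide})\le X_0^2(\log N)^{-3}=o(1). \tag{A.2}$$

To see this, label all vertices independently at random. A left vertex picks a uniform clone of itself and a uniform label from that clone's list. A right vertex $\beta$ draws a triple $(\alpha',\beta,\pi')$ conditioned on $\beta$, a uniform clone of $\alpha'$, and a uniform label $\sigma'$ from that clone's list. It then takes the label $\pi'(\sigma')$. If a step is impossible, the label is arbitrary.

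Now draw a random triple. Its map and the clone picked by its left vertex, together with the map and the clone picked by its right vertex, are distributed as $(\pi_j,\tilde\alpha_j,\pi_{j'},\tilde\alpha_{j'})$. If they collide and both lists have size at most $X_0$, then the triple is satisfied with probability at least $X_0^{-2}$. Comparing with the value of the instance proves (A.2).

Thus, with probability at least $\eta/5$, we have $X\le X_0$ and no collision. The mask avoids $Q$ exactly when, for every $j$, the map $\chi$ avoids the value $j$ on $\pi_j(Q_j)$. In the absence of collisions these sets are disjoint, so the conditional probability of this event is at least

$$(1-1/J)^{X_0}\ge e^{-X_0/(J-1)}\ge p^{1-2\eta/3}.$$

Finally, $(\eta/5)p^{1-2\eta/3}\ge p^{1-\eta/2}$ for large $N$. ∎

### A.5 Proof of Lemma 3.3

Call a positive training example *perturbed* if it came from the component $\mu$ of $D_0$, and let $\tau$ be the number of such examples. A variable *survives* if it equals 1 in all of them.

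*Every block has many survivors.* The variable $\tau$ is binomial, with mean at most $\theta dL/(\Lambda u)$, and this bound tends to infinity. With high probability, then, $\tau\le(1+o(1))\theta dL/(\Lambda u)$. By (3.2),

$$\ell\tau\le(1+o(1))\,\frac{1-4\eta}{1-2\eta}\,\ln(n/k).$$

Since $1-4\eta<(1-2\eta)^2$ and $\ell\to0$, we obtain $(1-\ell)^\tau\ge(k/n)^{1-2\eta}$ for large $N$.

Given $\tau$ and the anchors, the other variables survive independently with probability $(1-\ell)^\tau$. Each block contains at least $n/(2kN)$ of them, so it has at least $(n/k)^{2\eta}/(2N)\ge N^3/2$ survivors in expectation. By a Chernoff bound and a union bound, with high probability every block has at least $N^2$ survivors. Assume this from now on.

*The anchors given the sample.* Let $\nu$ be the distribution obtained from $\mu$ by setting the anchors to 1. Its density with respect to $\mu$ is $\prod_{i}y_i/(1-\ell)$, where $i$ ranges over the anchors.

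Condition on the sample, on which examples are perturbed, and on the learner's coins. This fixes $h$. Only the perturbed examples depend on the anchors. Their likelihood is zero unless all anchors survive, and it is the same for all choices of surviving anchors. So the anchors are conditionally independent, and the anchor of a block $B$ is uniform on the set $S_B$ of its survivors.

*Fresh examples.* For $r\in\{1,2\}$, draw $y^1,\dots,y^r$ independently from $\nu$. Averaged over the anchors, their joint density with respect to $\mu^{\otimes r}$ is

$$\Psi=\prod_B\ \frac1{|S_B|}\sum_{i\in S_B}\frac{y^1_i\cdots y^r_i}{(1-\ell)^r}.$$

Under $\mu^{\otimes r}$ the factors are independent. Each has mean 1 and variance $((1-\ell)^{-r}-1)/|S_B|\le3\ell/N^2$. There are at most $kN$ blocks, so

$$\mathbf E(\Psi-1)^2\le e^{3\ell k/N}-1=o(1).$$

The averaged distribution is therefore within total variation distance $o(1)$ of $\mu^{\otimes r}$.

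Apply this to the event that $h$ accepts all $r$ points. It gives $\mathbf E[\nu(h)^r]=\mu(h)^r+o(1)$ for $r=1,2$, with the expectation over the anchors. Hence $\mathbf E(\nu(h)-\mu(h))^2=o(1)$. The lemma follows because $D_+(h)-D_0(h)=\theta(\nu(h)-\mu(h))$. ∎

### A.6 Proof of Lemma 3.4

Let $h(y)=1$. A *witness* for $y$ is a set $W$ of variables equal to 1 in $y$, such that $h(x)=1$ whenever $x\le y$ coordinatewise and $x$ equals 1 on $W$. Call an accepted instance *cheap* if it has a witness of size at most $(1-\eta)kL$, and *costly* otherwise.

A cheap instance stays accepted if the mask avoids all blocks that meet its witness. By Lemma 3.2(b),

$$Cp\ge D_-(h)\ge p^{1-\eta/2}\,\mathbf{Pr}_{y\sim D_0}(y\text{ is cheap}).$$

So cheap instances have probability $o(1)$ under $D_0$. Since $D_0$ draws from $\mu$ with probability $\theta$, it remains to show that

$$\mathbf{Pr}_{y\sim\mu}(y\text{ is costly})\le1-G(v)+o(1). \tag{A.3}$$

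*Rows 1 and 3.* The unnegated variables of a satisfied rule form a witness, because negated literals stay true when variables are set to 0. A costly $y$ therefore equals 1 on all unnegated variables of some rule that has more than $s_0$ of them. This is a union of at most $M$ increasing events, each of probability at most $e^{-\ell s_0}=e^{-v\Lambda}$. By Harris's inequality the union has probability at most $1-(1-e^{-v\Lambda})^M$. In Row 1 this equals $1-G(v)$. In Row 3 it is at most $M^{1-v}=o(1)$.

*Row 2.* We may assume that no path queries a variable twice, so that the successive answers under $\mu$ are independent. The variables found to be 1 on the path of $y$ form a witness. Hence a costly $y$ has a path longer than $s_0$.

The accepting leaves whose paths contain more than $a$ zeros have total probability at most $k^a\ell^{\lceil a\rceil}=o(1)$. For every other costly $y$, the first $s_0$ answers contain at most $a$ zeros. Since $s_0\ell=v$, this has probability at most

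$$\mathbf{Pr}(\mathrm{Binomial}(s_0,\ell)\le a)=1-G(v)+o(1).$$

*Row 4.* Let $P_j$ be the set of unnegated variables of rule $j$. Call $j$ *active* if $y$ equals 1 on $P_j$. Let $U_j$ be the union of the sets $P_i$ over the active $i\le j$, with $U_0=\emptyset$.

Each active rule that is false on $y$ has a negated variable equal to 1. Add one such variable per rule to $U_M$. If $x\le y$ equals 1 on the resulting set, then every rule has the same value on $x$ as on $y$. So this set is a witness, and a costly $y$ has $|U_M|>(1-\eta)kL-M\ge s_0$ for large $N$.

Reveal in order which rules are active. The history before step $j$ says that $y$ equals 1 on $U_{j-1}$, and imposes a decreasing event on the other variables. Put $z=\ell\,|P_j\setminus U_{j-1}|$. By Harris's inequality, $j$ is active with conditional probability at most $e^{-z}$. For $0<\lambda<1$ it follows that

$$\mathbf E\big[e^{\lambda\ell(|U_j|-|U_{j-1}|)}\mid\text{history}\big]\le1+e^{-z}(e^{\lambda z}-1)\le1+\lambda ze^{-(1-\lambda)z}\le1+\frac\lambda{e(1-\lambda)} .$$

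Multiply over the $M$ steps and apply Markov's inequality, using $\ell s_0=vM/e$:

$$\mathbf{Pr}(|U_M|\ge s_0)\le\exp\Big(-\frac{\lambda M}e\Big(v-\frac1{1-\lambda}\Big)\Big).$$

Since $v>1$ and $M\to\infty$, this is $o(1)$ for a small constant $\lambda$. Thus (A.3) holds in every row. ∎

### A.7 Proof of Proposition 3.2

Suppose that such a learner exists. Let $\zeta=(\theta G(v)-\gamma)/4$ and $C=2/(1-\xi)$.

Given a label cover instance, choose the anchors, generate $m$ examples, and run the learner within its polynomial time bound. Reject unless it returns some $h\in\mathcal H$. Using $\lceil n/p^2\rceil$ fresh draws for each, estimate $D_0(h)$ to within $\zeta$ and $D_-(h)$ to within $p$. By Hoeffding's inequality, both estimates are accurate with high probability. Accept if the first estimate is at least $1-\gamma-2\zeta$ and the second is at most $(C+1)p$.

This takes time polynomial in $N$. Rounding the sampling probabilities to polynomially many bits changes the acceptance probability by $o(1)$.

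Suppose that the value is 1. Let $c$ be the conjunction of the anchors of the blocks in Lemma 3.2(a). Then $c\in\mathcal C_{n,k}$, every draw from $D_+$ satisfies $c$, and no draw from $D_-$ does. For every choice of anchors, the learner thus receives correctly labeled examples from a distribution with minority rate exactly $p$. With probability at least $1-\delta$, its output satisfies

$$D_+(h)\ge1-\gamma\qquad\text{and}\qquad(1-p)D_-(h)\le\frac{\xi p}{1-\xi}.$$

The second inequality gives $D_-(h)\le Cp$. By Lemma 3.3, we also have $D_0(h)\ge D_+(h)-\zeta$ with high probability. So we accept with probability at least $1-\delta-o(1)$.

Suppose that the value is at most $(\log N)^{-3}$. Acceptance with accurate estimates would imply $D_-(h)\le(C+2)p$ and

$$D_0(h)\ge1-\gamma-3\zeta=1-\theta G(v)+\zeta .$$

For large $N$ this contradicts Lemma 3.4. So we accept with probability $o(1)$.

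Repeating the test and applying Theorem 2.2 gives $\mathsf{NP}\subseteq\mathsf{BPP}$. By the self-reducibility of satisfiability, this implies $\mathsf{NP}=\mathsf{RP}$. ∎

### A.8 Proofs of Theorem 3.1 and Corollaries 3.1 and 4.1

For (i), choose $u$ with $u_\gamma/(1+\rho)<u<u_\gamma$, so that $\widehat G(u)<\gamma$. Apply Proposition 3.1 with $m=\lceil dL/(\Lambda up)\rceil$ and a small $\zeta$. With high probability the recall is at least $1-\gamma$, and the precision is at least $(1-\gamma)/(1-\gamma+\zeta)\ge1-\xi$.

For (ii), apply Proposition 3.2 with $u=u_\gamma/(1-\rho)$.

An efficient learner's tree has $n^{O(1)}$ leaves, which is at most $k^a$ for some non-integer constant $a$. Row 2 then gives Corollary 3.1. Corollary 4.1 is Row 1 with $M=1$. ∎

### A.9 Proof of Theorem 3.2

Run Algorithm 1 with $\eta=1/3$ and $m=\lceil Cd/p\rceil$. By Lemma 3.1, the negative instances of score below $2/3$ have expected mass $O(p/C)$, and $\mathbf E\sum_iw_if_i=O(p/C)$.

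It suffices to find a constant $\phi_0>0$, independent of $C$, and a random hypothesis with two properties. It should accept each instance of score at least $2/3$ with probability $o(p)$, and reject each instance of score at most $\phi_0$ with probability $o(1)$. Indeed, the positive instances of score above $\phi_0$ have mass at most $\sum_iw_if_i/\phi_0$. The expected risk is then $O(p/C)+o(p)$, and Markov's inequality gives reliability for a large constant $C$.

For the disjunction, take $M=\lceil p^{-b}\rceil$ rules of $\lceil2(1+b)kL\rceil$ draws each, and let $\phi_0=b/(4+4b)$. An instance of score at least $2/3$ is accepted with probability at most $Mp^{4(1+b)/3}=o(p)$. An instance of score at most $\phi_0$ satisfies each rule with probability at least $p^{b/2+o(1)}$, so it satisfies some rule with high probability.

For the majority vote, let $b'=3+6/b$. Take $M=\lceil bL\rceil$ rules of $\lceil b'k\rceil$ draws each, and let $\phi_0=1/(2b')$. An instance of score at least $2/3$ satisfies at least half of the rules with probability at most $2^Me^{-b'M/3}\le p^2$. An instance of score at most $\phi_0$ satisfies each rule with probability at least $e^{-1/2}-o(1)>0.6$, so it wins the vote with high probability. ∎

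### A.10 Proof of Corollary 4.2

For the upper bound, run Algorithm 1 and output one rule of $s=\lceil(1+3\eta)k\ln(1/\varepsilon)\rceil$ draws. By Lemma 3.1(a),

$$\mathbf E[\mathrm{FP}(h)]\le\varepsilon^{1+\eta}+O(d/m)=o(\varepsilon).$$

The mass of false negatives is at most the sum of $f_i$ over the drawn variables. The event (A.1) has high probability, and on it this sum has mean at most

$$\frac sk\cdot\frac{(1+\eta)d}{m_1}=(1+o(1))\,\frac{(1+3\eta)(1+\eta)}{(1-\eta)(1+\rho)}\,\varepsilon .$$

Its terms are independent and bounded by $2\ln n/m_1=o(\varepsilon)$, so its variance is $o(\varepsilon^2)$. For small $\eta$, the risk is therefore at most $\varepsilon$ with high probability.

For the lower bound, choose a rational $\gamma>0$ so small that $(1-\rho)/\gamma<1/\ln(1/(1-\gamma))$, and let $p=\varepsilon/\gamma$. At minority rate $p$, risk at most $\gamma p$ implies that recall and precision are both at least $1-\gamma$. A PAC learner with $(1-\rho)d\ln(1/\varepsilon)/\varepsilon$ examples is thus reliable for $\xi=\gamma$, and it uses $(1-\rho+o(1))dL/\gamma$ minority examples. This is below the threshold of Corollary 4.1 by a constant factor, so $\mathsf{NP}=\mathsf{RP}$ by Theorem 3.1(ii). ∎
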